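# All-Pairs Min-Cut in Directed Networks of Small Genus

Claude

*Autonomous unpublished manuscript*

We show that the min-cut values between all pairs of vertices of an $n$-vertex directed network of bounded genus, with polynomially bounded integer capacities, can be computed deterministically in time $n^{2+o(1)}$. This matches the size of the output up to a factor $n^{o(1)}$. Even for the torus, the best published bound we know of is $n^{3+o(1)}$. More generally, the result holds for a network given with $a$ apex vertices and an embedding of the remainder in a surface of Euler genus $g$, provided that $g+a=o(\log n)$. Under the Strong Exponential Time Hypothesis, the condition on $a$ cannot be relaxed to $O(\log n)$. The result also holds for clique-sums of networks with bounded $g$ and $a$ when the decomposition is supplied; every $K_7$-minor-free network has such a decomposition. The algorithms rest on a structural theorem: every curve of a directed minimum cut can be recovered from a minimum cut in a double cover that depends only on the ends of the curve and on its class modulo two.

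## 1. INTRODUCTION

The capacity of a minimum cut is the basic measure of how well one vertex of a network is connected to another. A network is a directed graph with nonnegative capacities on its arcs. An $s$-$t$ cut divides the vertices into a side containing $s$ and a side containing $t$, and it pays for the arcs that lead from the first side to the second. The all-pairs min-cut (APMC) problem asks for the least capacity of an $s$-$t$ cut for every ordered pair $(s,t)$. Throughout this paper, capacities are integers bounded by a polynomial in the number $n$ of vertices.

For undirected networks, $n-1$ max-flow computations suffice [13], and on a fixed surface the problem can be solved in near-linear time [4]. Directed networks behave differently. Running an almost-linear max-flow algorithm [5] for each pair takes time $n^{3+o(1)}$ on a sparse network. Krauthgamer and Trabelsi [17] showed that this exponent cannot be improved unless the Strong Exponential Time Hypothesis (SETH) fails. The question is therefore which sparse directed networks allow a running time close to the size of the output.

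Arikati, Chaudhuri, and Zaroliagis [2] obtained time $O(n^2)$ for bounded tree-width, using the mimicking networks of Hagerup et al. [15]. For general sparse networks they obtained $O(n^2+\gamma^4\log\gamma)$, where $\gamma$ depends on the genus and on the number of faces needed to cover the vertices. The second quantity can be linear in $n$ even in the plane. Łącki, Nussbaum, Sankowski, and Wulff-Nilsen [18] solved the planar case in time $O(n^2\log^3 n)$, and showed that a planar network can have $\Theta(n^2)$ distinct min-cut values. For unit capacities there are subcubic algebraic algorithms [9]. We know of no published subcubic algorithm for capacitated directed networks on the torus.

Our main result (Theorem 5.2) is a deterministic algorithm that runs in time $n^{2+o(1)}$ on every fixed surface, orientable or not. It also allows *apices*, which are vertices with arbitrary neighbors that are left out of the embedding. If $a$ apices and an embedding of the remainder with Euler genus $g$ are given, the bound holds whenever $g+a=o(\log n)$. A variant of the reduction in [17] shows that, under SETH, $O(\log n)$ apices already force an exponent arbitrarily close to three.

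We then extend the algorithm to networks given with a tree decomposition in which every torso has bounded genus after the deletion of boundedly many vertices (Theorem 6.1). This covers bounded tree-width, planarity, and bounded genus at once. By a theorem of Thilikos and Wiederrecht [20], it also covers all $K_7$-minor-free networks. Their algorithm for finding the decomposition takes cubic time, so for that class our bound applies once the underlying graph has been decomposed.

The difficulty on a surface is the following. A cut is a family of curves in the dual graph. Inside a disk with $k$ boundary edges these curves are shortest paths, so $O(k^2)$ distances describe the disk, as in [11, 18]. In a region with handles, the integer homology classes of the curves must add up to a prescribed value. A curve then need not be a shortest path, and there is no evident bound on the number of classes that must be considered. For undirected cuts only the classes modulo two matter [7], but reduction modulo two forgets directions.

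We show in Section 3 that the class modulo two still determines the curve, among curves that occur in minimum cuts. Cut the region along such a curve and glue two copies crosswise. Place the boundary of one sheet on the source side and that of the other on the sink side. The curve reappears in the minimum cut of this double cover. It follows that a region of bounded topological complexity has only $O(k^2)$ relevant curves, and that $O(k^2)$ cut computations find them.

These computations take place on a surface of larger genus, so the method appears circular. In Section 4 we resolve this by keeping the curves of all covers up to some degree, and halving that degree each time the region is enlarged. Section 5 applies the construction to the complements of pairs of pieces in a shallow separator hierarchy, and Section 6 treats clique-sums.

Several ingredients come from earlier work. Chambers, Erickson, and Nayyeri [8] introduced the use of the ellipsoid method in the homology coordinates of a flow problem. Covers defined modulo two are used for undirected cuts in [7]. Lemma 3.2 is a persistency argument of the kind familiar from roof duality [16]. Summarizing the exterior of a piece from the top down follows [18], and the treatment of clique-sums draws on [2, 6]. We have not seen double covers used before to compress directed cuts.

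## 2. PRELIMINARIES

### 2.1. *Cuts and Energies*

Graphs may have loops and parallel edges. Each edge has two opposite *darts* $e$ and $\bar e$. Each dart has a capacity $c(e)\ge0$, and each vertex has a *weight* $u(v)$ of either sign. For a real function $\psi$ on the vertices, put $\nabla\psi(e)=\psi(\mathrm{head}(e))-\psi(\mathrm{tail}(e))$. The *energy* of $\psi$ is
$$E(\psi)=\sum_e c(e)\max\{\nabla\psi(e),0\}+\sum_v u(v)\psi(v).$$
If $u=0$ and $\psi$ is a 0/1 function, this is the capacity of the cut with source side $\psi^{-1}(0)$. The weights will account for apices. *Minimum energy* always refers to 0/1 functions. On these, $E$ is submodular, and it remains so when variables are fixed or minimized out.

Until Theorem 5.1, $G$ is a connected $n$-vertex graph of bounded degree, with polynomially bounded integer capacities and weights. It is cellularly embedded in a surface of Euler genus at most $g=o(\log n)$, and each face has at most three sides.

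Let $\hat G$ be its lift to the orientation double cover of the surface; in the orientable case $\hat G$ consists of two copies of $G$. The embedding of $\hat G$ is described by a rotation system, and its surface has first homology of dimension at most $2g$ over $\mathbb Z_2$. The preimage of a connected vertex set has at most two components, each of which maps onto that set.

Suppose that some values are prescribed in $G$, and the same values on both lifts in $\hat G$. Then the minimum energy of $\hat G$ is twice that of $G$. Indeed, the pointwise minimum of a minimizer and its image under the exchange of sheets is again a minimizer, and it is the lift of a function on $G$.

Put $L=\max\{1,\lfloor\frac14\log_2(\log n/(g+1))\rfloor\}$. Then $L\to\infty$ and $(g+1)4^L=o(\log n)$. We write $\hat O(\cdot)$ to suppress factors $n^{o(1)}$. These include $n^{O(1/L)}$ and $2^{O((g+1)4^L)}$.

### 2.2. *Patches*

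A *patch* is a graph with a rotation system, capacities, and weights, in which some edges have only one end at a vertex. These edges are the *ports*, and their other ends are the *outer ends*. All other edges are *inner*. We require every component to have a port.

Faces are traced in the usual way, except that a walk stops when it reaches an outer end. A face is thus either a *closed* walk of inner darts or an *open* walk between outer ends. Each dart lies on exactly one face, and there are as many open faces as ports. A patch is *triangular* if each closed face has at most three darts and each open face has at most one inner dart. In the *dual graph*, each edge joins the faces of its two darts. The components of the dual correspond to those of the patch.

We measure the topology of a patch $\Pi$ by
$$d(\Pi)=\#\text{inner edges}-\#\text{vertices}-\#\text{closed faces}+\#\text{components}.$$
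A *vector* is a real function $z$ on the darts with $z(\bar e)=-z(e)$. Let $\Pi^*$ be the graph obtained by identifying all outer ends. The next lemma is the tree–cotree decomposition [10].

**LEMMA 2.1.** *There are a spanning tree of $\Pi^*$ and $d(\Pi)$ of its fundamental cycles with the following property. A vector equals $\nabla\chi$ for some $\chi$ vanishing on the outer ends if and only if it sums to zero on every face and on each of these cycles.*

*Proof.* Take any spanning tree. Removing its edges does not split a component of the dual, because the boundary of a set of faces is a cycle of $\Pi^*$ and so cannot be a nonempty subset of a tree. Take a spanning forest of the dual among the other edges. Counting shows that $d(\Pi)$ edges remain, and we choose their fundamental cycles.

Necessity is clear. For sufficiency, subtract a gradient to make the vector vanish on the tree. It then vanishes on the $d(\Pi)$ remaining edges. Working inward from the leaves of the dual forest shows that it vanishes everywhere. ∎

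The sums of $z$ along the chosen cycles form its *signature*. Its *normal form* is the vector $z-\nabla\chi$ that vanishes on the tree, where $\chi$ vanishes on the outer ends. The proof shows that the normal form is a linear function of the face sums and the signature, and that it can be computed from them in linear time.

For $W\subseteq V(\hat G)$, let $\Pi(W)$ consist of the vertices in $W$ and their incident edges, with the edges leaving $W$ as ports. Call $W$ *admissible* if its complement meets every component of $\hat G$ and induces at most four components. In that case $\Pi(W)$ is a triangular patch.

**LEMMA 2.2.** *If $W$ is admissible, then $d(\Pi(W))\le2g+4$.*

*Proof.* Work over $\mathbb Z_2$. The number $d(\Pi(W))$ is at most the dimension of the cycle space of $\hat G[W]$ modulo the closed faces. Map this quotient to the homology of the surface, which has dimension at most $2g$. A cycle in the kernel bounds a set of faces of $\hat G$. For each component of the complement of $W$, this set contains all of the incident faces or none. If it contains none for every component, it consists of closed faces. Hence the kernel has dimension at most four. ∎

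### 2.3. *Covers and Skeletons*

A *cover of degree $D$* of a patch $\Pi$ is specified by a permutation of $D$ *sheets* for each inner dart. Opposite darts receive inverse permutations, and the product around each closed face must be the identity. The cover has one copy of each vertex and port in each sheet, and its inner edges join the sheets as the permutations prescribe. Rotations, capacities, and weights are copied. A cover $P$ satisfies $d(P)\le D\,d(\Pi)$, and it is triangular if $\Pi$ is. All our covers have degree at most $2^L$.

We simplify patches by two operations:

- contract an inner edge that is not a loop;
- delete an inner edge that has a closed face on one side and a different face on the other.

Both preserve the ports, the open faces, the components, and the number $d$. A maximal sequence of operations produces a *skeleton* $\Pi^\circ$. It has one vertex per component. It has no closed face, since every component of the dual contains an open face. Its inner edges are therefore $d(\Pi)$ loops.

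Fix such a sequence. A cover is *standard* if every contracted edge carries the identity. When a deletion is undone, the closed face determines the permutation on the restored edge. Thus the standard covers of degree $D$ correspond to the $(D!)^{d(\Pi)}$ assignments of permutations to the loops of $\Pi^\circ$. The lifted operations turn a standard cover $P$ into the corresponding cover of $\Pi^\circ$, which we denote by $P^\circ$. For admissible $W$, the patch $\Pi(W)$ has $\hat O(1)$ standard covers of degree at most $2^L$.

### 2.4. *Balanced Patches*

A *boundary condition* $X$ gives each outer end a value 0 or 1. The energy of a patch includes the cost of its ports. A patch is *balanced* if the all-zero function has minimum energy for $X\equiv0$ and the all-one function has minimum energy for $X\equiv1$.

Equivalently, $-c^{\rm in}(Y)\le u(Y)\le c^{\rm out}(Y)$ for every vertex set $Y$, where the capacities entering and leaving $Y$ include ports. By Gale's theorem [12], this holds exactly when some vector $\varphi\le c$ has net outflow $u(v)$ at every vertex $v$. Such a vector lifts, so covers of balanced patches are balanced.

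To break ties, fix a polynomially bounded integer $M$ that exceeds the number of vertices plus edges in every patch considered. Let $E'$ be the energy for
$$c'=M^2c+M,\qquad u'=M^2u+1.$$
For 0/1 functions, $E=\lfloor E'/M^2\rfloor$.

**LEMMA 2.3.** *In a balanced patch with a given boundary condition, $E'$ has a unique minimizer among all real functions, and this minimizer is a 0/1 function.*

*Proof.* Add to $M^2\varphi$ one unit of flow along a path from each vertex to an outer end. The resulting vector $\varphi'$ has net outflows $u'$, and $\varphi'<c'$ on every dart. Summation by parts gives
$$E'(\psi)=\sum_e\bigl(c'(e)-\varphi'(e)\bigr)\max\{\nabla\psi(e),0\}+\text{a constant depending on }X.$$
Every component has a port, so truncation to $[0,1]$ strictly improves any function that leaves this range. A function with values in $[0,1]$ has the average energy of its level sets. It therefore suffices to prove uniqueness among 0/1 functions.

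Modulo $M$, the energy of such a function is its number of vertices with value one. So all minimizers have equally many ones. They are closed under pointwise minimum, and hence they coincide. ∎

We call this minimizer the *optimum*. Its restriction to a balanced subpatch is the optimum there, for the boundary condition that it induces.

### 2.5. *Algorithmic Tools*

We use three deterministic algorithms.

(i) An exact min-cost flow in a graph with $m$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $C$ can be found in time $m^{1+o(1)}\log U\log C$ [5].

(ii) For rational polytopes, exact linear optimization and exact separation reduce to each other in oracle time polynomial in the dimension, the encoding length of the input, and a bound on the encoding length of the vertices [14, Theorem 6.4.9].

(iii) In an $m$-vertex graph of bounded degree and Euler genus at most $g$, one can find in time $(g+1)^{O(1)}m^{3/2}$ a set of $(g+1)^{O(1)}\sqrt m$ vertices whose removal leaves components of at most $2m/3$ vertices. This follows from [1], since the graph excludes a clique minor of order $O(\sqrt g+1)$.

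## 3. THE CURVES OF MINIMUM CUTS

A patch with $k$ ports has $2^k$ boundary conditions. In this section we show that all their optima are assembled from a small stock of curves. All patches in this section, other than skeletons and their covers, are balanced and triangular.

Regard a dart $e$ as a step in the dual graph from the face of $e$ to the face of $\bar e$. A *strand* is a dual walk of inner darts of one of two kinds. An *open* strand runs between open faces and has only closed faces in between. A *closed* strand is a cyclic walk through closed faces. The vector $z_\gamma$ of a strand $\gamma$ counts, for each dart $e$, the uses of $e$ minus the uses of $\bar e$.

A *cut dart* of a 0/1 function $\psi$ is a dart with $\nabla\psi(e)=1$. On a closed face, either $\nabla\psi$ vanishes, or it takes each of the values $1$ and $-1$ exactly once. The inner cut darts therefore split uniquely into strands without repeated darts, which we call the *curves* of $\psi$. Any strand made of cut darts is a curve, or a closed curve traversed several times. At most one curve begins at a given open face, and it ends at a different one.

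A *table* for a patch is a set of strands that contains every curve of the optimum for every boundary condition. A closed curve may be represented by a repeated traversal.

**LEMMA 3.1.** *The closed curves of an optimum in a patch $P$ have linearly independent signatures. In particular, there are at most $d(P)$ of them.*

*Proof.* Their vectors have disjoint supports and zero face sums. By Lemma 2.1, a dependence would give a nonzero function $\chi$ that vanishes on the outer ends and whose gradient is supported on cut edges of the optimum $\psi$. Then $E'(\psi+\varepsilon\chi)$ is affine in $\varepsilon$ near zero, contrary to Lemma 2.3. ∎

### 3.1. *Recovering a Curve from a Double Cover*

Let $F$ be a set of edges of a patch $P$, possibly including ports. A face is *odd* for $F$ if an odd number of its darts belong to edges of $F$. Suppose that no closed face is odd. Let $P^F$ be the cover with sheets 0 and 1 that exchanges the sheets exactly on the inner edges of $F$. Give the copy of a port in sheet $i$ the boundary value $i$ if the port is not in $F$, and $1-i$ if it is. Call this boundary condition $X^F$.

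For a vertex set $Y$, let $\delta(Y)$ be the set of edges, including ports, with exactly one end in $Y$. Replacing $F$ by $F\mathbin\triangle\delta(Y)$ is called *switching*. Switching preserves the odd faces. It changes $(P^F,X^F)$ only by renaming the two sheets over $Y$.

The following lemma is the basis of the algorithm.

**LEMMA 3.2.** *Let $\gamma$ be a curve of the optimum of $P$ for an arbitrary boundary condition, and let $F$ be obtained from the edge set of $\gamma$ by switching. Then a lift of $\gamma$ is a curve of the optimum of $(P^F,X^F)$.*

*Proof.* We may assume that $F$ is the edge set of $\gamma$. Let $\psi$ be the given optimum, and let $\tilde\psi$ be the optimum in the cover. We claim that
$$\tilde\psi(v,\psi(v))=\psi(v)\quad\text{for every vertex }v.\tag{1}$$

Suppose that $Y=\{v:\psi(v)=1,\ \tilde\psi(v,1)=0\}$ is nonempty. We compare two changes: raising $Y$ from 0 to 1 in the function $\psi-1_Y$, and raising $Y\times\{1\}$ from 0 to 1 in $\tilde\psi$. The first strictly decreases $E'$, since $\psi$ is the unique optimum.

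The weights contribute equally to both changes. Edges inside $Y$ are not cut by $\psi$, so they are not in $F$, and they contribute to neither change. Now consider a dart $e$ leaving $Y$. It contributes $c'(\bar e)$ if its head has value 0, and $-c'(e)$ if its head has value 1. The same rule applies to its lift leaving $Y\times\{1\}$.

If the head of $e$ has value 1 under $\psi$, then $e$ is not in $F$, so the lift stays in sheet 1. Its head there has value 1 as well. For an outer end this is the definition of $X^F$, and for a vertex it follows from the definition of $Y$. Thus every lifted dart contributes at most as much as the original. The second change therefore also decreases $E'$, which is impossible. This proves (1) when $\psi(v)=1$.

For the other case, take $Y=\{v:\psi(v)=0,\ \tilde\psi(v,0)=1\}$. Compare lowering $Y$ in $\psi+1_Y$ with lowering $Y\times\{0\}$ in $\tilde\psi$. Every neighbor of value 0 under $\psi$ lifts to a neighbor of value 0, and the same argument applies.

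The map $v\mapsto(v,\psi(v))$ lifts the edges of $\gamma$ and all uncut inner edges. Hence it lifts $\gamma$ together with every closed face through which $\gamma$ passes. By (1), the lifted darts are cut darts of $\tilde\psi$. Open faces lift to open faces, so the lifted strand is a curve. ∎

### 3.2. *Counting the Double Covers*

Let $\Pi$ have $k$ ports, put $d=d(\Pi)$, and let $P$ be a standard cover of degree $D$. A *test* is a set of edges in one component of $P^\circ$ for which at most two faces are odd.

By undoing the deletions, a test extends uniquely to an edge set $F$ of $P$ that contains no contracted edge and has no odd closed face. Then $P^F$ is a standard cover of $\Pi$ of degree $2D$. Both this cover and $X^F$ can be read off from the test and the skeleton.

From the optimum of $(P^F,X^F)$, take all closed curves and the curves that begin at lifts of the odd faces. Their projections to $P$ form the *yield* of the test. By Lemma 3.1, it has at most $2Dd+4$ strands.

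**THEOREM 3.1.** *Let $\Pi$ be a balanced triangular patch with $k$ ports and $d=d(\Pi)$. A standard cover $P$ of degree $D$ has at most $2^{2Dd+1}(Dk)^2$ tests, and their yields together form a table for $P$. In particular, $\Pi$ has a table of $2^{O(d+1)}k^2$ strands.*

*Proof.* The patch $P^\circ$ has $Dk$ faces, and the number of odd faces is even. There are thus at most $(Dk)^2$ choices for the component and the odd faces. There are at most $2^{Dd}$ choices for the inner edges.

Once these choices are made, the parity of each face determines whether its last port belongs to the test, given whether its first port does. The ports of the component lie on at most $Dd+1$ boundary cycles, by Euler's formula. One further bit per cycle therefore determines the test. This proves the count and gives a way to list the tests.

Now let $\gamma$ be a curve of an optimum of $P$. Its odd faces are its two end faces if it is open, and there are none if it is closed. The contracted edges form a forest, so switching within the component of $\gamma$ gives a set $F$ that avoids them. The edges of $F$ that survive in $P^\circ$ form a test with the same odd faces, because each deletion merges an even face into another face. The extension of this test is $F$. By Lemma 3.2, its yield contains $\gamma$. ∎

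## 4. COMPUTING WITH TABLES

We next show that a patch can be replaced by its skeleton and its tables in all later computations. We then use this to enlarge a patch in a time that depends, up to a factor $n^{o(1)}$, only on the added part and the numbers of ports.

### 4.1. *A Linear Program*

Let $P$ be a balanced triangular patch with boundary condition $X$. Let $P_0$ be a balanced subpatch on a subset of the vertices, and suppose that we have a table for $P_0$. Form one *column* for each strand of the table, and one for each dart of $P$ that is not an inner dart of $P_0$. Column $j$ has a vector $z_j$ and a *price* $p_j$, the sum of $c'$ over its darts. Consider the program
$$\text{minimize }\sum_jp_jx_j+\sum_vu'(v)\psi(v)\quad\text{subject to}\quad\sum_jx_jz_j=\nabla\psi,\quad x\ge0,\tag{2}$$
where $\psi$ is real and equals $X$ on the outer ends.

**LEMMA 4.1.** *The value of (2) is the minimum of $E'$. In every optimal solution $x\le1$, and the columns with $x_j>0$ use exactly the cut darts of the optimum of $P$.*

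*Proof.* For a feasible solution, let $y(e)$ be the total amount placed on dart $e$, counted with multiplicity. Then $y\ge0$ and $y(e)-y(\bar e)=\nabla\psi(e)$. Since $c'>0$, the objective is at least $E'(\psi)$, with equality only if $y=\max\{\nabla\psi,0\}$.

The optimum of $P$ restricts to an optimum of $P_0$, whose curves are in the table. These curves and the remaining cut darts give a solution that attains the minimum of $E'$; a closed strand that repeats its curve $\ell$ times receives $x_j=1/\ell$. The other claims now follow from Lemma 2.3. ∎

Program (2) still mentions every edge of $P_0$. Suppose that $P_0$ is a standard cover. For a function $\chi$ supported on the vertices of $P_0$, we may make the replacement
$$(z_j,\ p_j)\ \longmapsto\ \Bigl(z_j-\nabla\chi,\ \ p_j+\sum_vu'(v)\chi(v)\Bigr).\tag{3}$$
The substitution $\psi\mapsto\psi-x_j\chi$ shows that the feasible $x$ and their objective values are unchanged.

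Use (3) to make all columns vanish on the contracted edges. The constraints then force $\psi$ to be equal at the two ends of each such edge, so we contract these edges and add up the weights $u'$. Every column sums to zero on each closed face of $P_0$, and so does $\nabla\psi$. The equation of a deleted edge thus follows from the other equations on its closed face, and we drop it. In this way $P_0$ is replaced by $P_0^\circ$. Finally, use (3) to put each strand into normal form on $P_0^\circ$. It is then described by its end faces, its signature, and its price.

Let $W$ be admissible, and let $\Pi(W)$ be balanced with $k$ ports. A *summary of order $D$* for $W$ consists of two parts:

- a skeleton of $\Pi(W)$ with its accumulated weights;
- for each standard cover of degree at most $D$, a table of $\hat O(k^2)$ strands in the form just described.

**LEMMA 4.2.** *Let $W_0\subseteq W$ be admissible, with both patches balanced. Suppose that $\Pi(W_0)$ has $k_0$ ports and a given summary of order $D\le2^L$, and let $r\ge|W\setminus W_0|+k_0^2+1$. Let $P$ be a cover of $\Pi(W)$ of degree at most $D$ that is standard over $W_0$, specified on the surviving edges. For any boundary condition, we can find in time $\hat O(r)$ the minimum energy of $P$ and the curves of its optimum, as sequences of columns. A closed curve may be returned as a repeated traversal.*

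*Proof.* Let $P_0$ be the part of $P$ over $W_0$, and let $Q$ be $P$ with $P_0$ replaced by $P_0^\circ$. The size of $Q$ and the number of columns are $\hat O(r)$. Also $d(Q)\le D(2g+4)=O(\log n)$.

Let $\psi_X$ equal $X$ on the outer ends and zero elsewhere. Apply Lemma 2.1 in $Q$ to $\sum_jx_jz_j-\nabla\psi_X$. Each column contributes $+1$ to the sum on its first face and $-1$ to the sum on its last, and a closed strand contributes nothing. The face equations are therefore the conservation constraints of a flow problem with one arc per column. The signature gives $d(Q)$ further equations.

Each $\psi(v)$ is a sum along a tree path, so the objective is an affine function of $x$. All coefficients can be computed in time $\hat O(r)$. Indeed, a stored strand is a linear function of its face sums and its signature in $P_0^\circ$. A linear functional can be evaluated on a basis for these data in time $\hat O(k_0^2)$, and then on each strand in time $\hat O(1)$. We shall see that all strands have length $\hat O(n)$, so the coefficients are polynomially bounded integers.

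Impose $0\le x\le1$, and map the resulting flow polytope to $\mathbb R^{d(Q)+1}$ by the signature and the objective. Linear optimization over the image is a min-cost flow problem. By tool (ii), we can minimize the last coordinate, with the others prescribed, using $(\log n)^{O(1)}$ such problems whose costs have $(\log n)^{O(1)}$ bits. By tool (i), this takes time $\hat O(r)$.

All oracle answers would also be correct for the convex hull of the points that the oracle returned. Hence that hull contains an optimal point. A linear program of polylogarithmic size expresses this point as a convex combination, and the same combination of the flows is an optimal $x$.

By Lemma 4.1, each column with $x_j>0$ is a cut dart, an open curve in $P_0$, or a traversal of a closed curve in $P_0$. Keep one open strand for each first face. Among closed strands with proportional signatures keep one; by Lemma 3.1, this discards only duplicates. Set aside the ports of $P$. At most one of the remaining columns begins, and at most one ends, at each closed face of $Q$. Joining them there gives the curves. ∎

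### 4.2. *Enlarging a Patch*

Adding a vertex to a balanced patch may destroy the balance. This happens only if its weight is large enough to decide its value under every boundary condition, and in that case the excess can be discarded.

**LEMMA 4.3.** *Let $W$ and $W\cup\{v\}$ be admissible, with $v\notin W$ and $\Pi(W)$ balanced. Using four minimum energies of $\Pi(W)$, we can change $u(v)$ so that $\Pi(W\cup\{v\})$ becomes balanced. Its minimum energy changes by a known constant that is independent of the boundary condition.*

*Proof.* For a boundary condition $X$ of the larger patch, let $f_i(X)$ be the minimum energy with $\psi(v)=i$, omitting the term $u(v)\psi(v)$. Put $\theta(X)=f_0(X)-f_1(X)$. By submodularity, $\theta(\mathbf0)\le\theta(X)\le\theta(\mathbf1)$. Replace $u(v)$ by the nearest point $u^*$ of the interval $[\theta(\mathbf0),\theta(\mathbf1)]$.

If $u(v)$ lies above the interval, then $\psi(v)=0$ is a best choice for every $X$ under both weights, and the minimum does not change. If it lies below, then $\psi(v)=1$ is always a best choice under both, and the minimum changes by $u^*-u(v)$.

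With the new weight and $X=\mathbf0$, we may choose $\psi(v)=0$. Since $\Pi(W)$ is balanced, we may then choose zero everywhere. The case $X=\mathbf1$ is symmetric. ∎

In a balanced patch, $|u(v)|$ is at most the total capacity at $v$. The new weights therefore remain polynomially bounded.

**LEMMA 4.4.** *Let $W_0\subseteq W$ be admissible, and suppose that every component of the complement of $W_0$ meets the complement of $W$. Let their patches have $k_0$ and $k$ ports, and let $r\ge|W\setminus W_0|+k_0^2+k^2+1$. Given a summary of order $2D\le2^L$ for $W_0$, we can do the following in time $\hat O(r^2)$:*

(a) *change the weights on $W\setminus W_0$ so that $\Pi(W)$ is balanced and all its minimum energies change by one known constant;*

(b) *compute a summary of order $D$ for $W$ with the new weights.*

*Proof.* Let $A_0$ and $A$ be the complements of $W_0$ and $W$. Add the vertices of $W\setminus W_0$ in order of decreasing distance from $A$ in $\hat G[A_0]$. Every vertex not yet added remains connected to $A$, so every intermediate set is admissible. Apply Lemma 4.3 at each step, finding the four energies by Lemma 4.2. This proves (a).

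For (b), continue the sequence of operations used for $W_0$ until a skeleton of $\Pi(W)$ is reached. Only the old skeleton and the new vertices are involved. Every standard cover of $\Pi(W)$ is then standard over $W_0$.

There are $\hat O(1)$ standard covers of degree at most $D$, each with $\hat O(k^2)$ tests. A test gives a standard cover of degree at most $2D$, so Lemma 4.2 finds its curves in time $\hat O(r)$. By Theorem 3.1, the yields form the required tables.

It remains to store these strands. Each consists of $\hat O(r)$ single darts and $\hat O(k_0)$ old strands, and the vector of an old strand has $\hat O(k_0)$ entries. We can thus add up the columns in time $\hat O(r)$. To project, add the entries on the two lifts of each dart and keep the price. Projection commutes with (3), with $\chi$ summed over the two sheets, and the projected vector still vanishes on the old contracted edges. Further uses of (3), computed along a spanning tree, give the normal form on the cover of the new skeleton in time $\hat O(r)$.

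Finally, projection preserves length. A new strand is thus as long as a curve in some cover, or as long as an old closed strand. By induction, all strands have length $\hat O(n)$. ∎

## 5. NETWORKS OF SMALL GENUS

We now apply Lemma 4.4 to the complements of pairs of pieces. There are about $(n/r)^2$ pairs of pieces of size $r$, so we can afford time about $r^2$ for each pair. The pieces must be connected, to keep their complements admissible. Put $B=n^{1/L}$ and $r_j=n/B^j$.

**LEMMA 5.1.** *In time $\hat O(n^2)$ we can find partitions $\mathcal R_0,\dots,\mathcal R_L$ of $V(G)$ into connected pieces, each refining the previous one, with $\mathcal R_0=\{V(G)\}$. The partition $\mathcal R_j$ has $\hat O(n/r_j)$ pieces. Each of them has at most $r_j$ vertices and $\hat O(\sqrt{r_j})$ edges leaving it.*

*Proof.* We first give each connected set $R$ a spanning tree in which every edge defines a cut of $G[R]$ with at most $\sigma\sqrt{|R|}$ edges, where $\sigma=(g+1)^{O(1)}$. Remove a separator by tool (iii), and recurse on the components. Join their trees and the separator vertices into a spanning tree.

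An edge that crosses the cut of a tree edge $e$ has $e$ on its tree path. Consider the smallest set of the recursion that contains both ends of the crossing edge. This set contains $e$, and the crossing edge touches its separator. The sets containing $e$ form a chain of geometrically decreasing sizes, which gives the bound.

Suppose that at most $k_j$ edges leave each piece $R\in\mathcal R_j$. Since degrees are bounded, we can delete $O(B)$ edges from the tree of $R$ so that each subtree has at most $r_{j+1}$ vertices and meets at most $k_j/B+O(1)$ of the edges leaving $R$. For each of the two measures, repeatedly take a lowest vertex whose subtree exceeds the threshold, $r_{j+1}$ or $k_j/B$, and delete its incident tree edges.

The resulting subtrees form $\mathcal R_{j+1}$. We have $k_{j+1}\le k_j/B+O(\sigma B\sqrt{r_j})$, so $k_j=O(\sigma B^{3/2}\sqrt{r_j})$ by induction. The number of pieces is $2^{O(j)}B^j$. The separator computations take total time $\hat O(n^{3/2})$. ∎

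Let $N[R]$ denote the set $R$ together with its neighbors. In the next theorem we drop the assumptions of Section 2.1 on connectivity, degrees, and faces.

**THEOREM 5.1.** *Let a simple $n$-vertex graph with polynomially bounded integer capacities and weights be embedded in a surface of Euler genus $g=o(\log n)$. In deterministic time $n^{2+o(1)}$ we can compute, for all vertices $v,w$ of degree at most three and all 0/1 assignments to $N[v]\cup N[w]$, the minimum energy of an extension.*

*Proof.* Add edges of capacity zero to obtain a connected graph with a cellular embedding of no larger genus. Replace each vertex of degree greater than three by a path, and put its weight on one copy. Give the path edges, in both directions, a capacity exceeding the sum of all original capacities and absolute weights. Then triangulate each face in a zigzag with edges of capacity zero.

This gives a graph $G$ as in Section 2.1 with $O(n)$ vertices. The vertices $v,w$ are not split, and each is adjacent to a copy of each of its old neighbors. It therefore suffices to solve the stated problem for all pairs of vertices of $G$. We can then prescribe the values of the relevant copies and minimize over the other neighbors.

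For $R,R'\in\mathcal R_j$, let $W(R,R')$ be the complement in $\hat G$ of the preimage of $N[R]\cup N[R']$. This set is admissible. For each such pair we compute a summary of order $2^{L-j}$, with weights on $W(R,R')$ that are specific to the pair. We also keep the constant by which these weights shift its minimum energies.

At level zero, the set and its summary are empty. A pair at level $j+1$ is obtained from the pair of its parents by Lemma 4.4. The condition on components holds because each component of the preimage of a connected set maps onto that set. By Lemma 5.1, we may take $r=\hat O(r_j)$. The time for the whole level is therefore
$$\hat O\bigl((n/r_{j+1})^2\,r_j^2\bigr)=\hat O(n^2B^2)=n^{2+o(1)}.$$

At level $L$ the pieces are single vertices $v,w$. There are $O(1)$ assignments to $N[v]\cup N[w]$, and each lifts to a boundary condition. Lemma 4.2, with $W=W_0$, finds the minimum energy in time $\hat O(1)$. Undo the shift, add the energy within the preimage of $N[v]\cup N[w]$, and divide by two. ∎

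Our main result follows.

**THEOREM 5.2.** *Let an $n$-vertex directed network with polynomially bounded integer capacities be given, together with a set $Z$ of $a$ vertices and an embedding of the network without $Z$ in a surface of Euler genus $g$. If $g+a=o(\log n)$, then the APMC problem can be solved deterministically in time $n^{2+o(1)}$.*

*Proof.* The network has $\hat O(n)$ arcs. Use one max-flow computation for each of the $O(an)$ pairs that meet $Z$.

For the other pairs, try all $2^a$ assignments to $Z$. Under a fixed assignment, the arcs incident to $Z$ contribute a constant and weights on the other vertices. Attach a new leaf to each embedded vertex by an edge of capacity zero, and apply Theorem 5.1. The entries for the leaves at $s$ and $t$ give the minimum energy with $\psi(s)=0$ and $\psi(t)=1$. Add the constant and take the least value over all assignments to $Z$. ∎

An embedding in a fixed surface can be found in linear time [19], so we have the following.

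**COROLLARY 5.1.** *For directed networks of bounded genus with polynomially bounded integer capacities, the APMC problem can be solved deterministically in time $n^{2+o(1)}$.*

*Remark.* The following variant of the reduction in [17] shows that the bound on $a$ is sharp. Under SETH, for every $\varepsilon>0$ there is a $C$ for which the following problem has no $O(N^{3-\varepsilon})$ algorithm. Given three sets of $N$ vectors in $\{0,1\}^{C\log N}$, decide whether there are $x,y,z$, one from each set, with $x_iy_iz_i=0$ for all $i$.

Create vertices $s_x,t_y,q_z$ and apices $o,p_1,\dots,p_{C\log N}$, and put $K=N+1$. Add the following arcs:

- $s_x\to p_i$, of capacity $K$ if $x_i=1$ and $3K$ otherwise;
- $p_i\to t_y$, of capacity $2K$, if $y_i=1$;
- $o\to q_z$, of capacity 1;
- $s_x\to o$, and $q_z\to p_i$ if $z_i=1$, of a polynomial capacity too large to be cut.

In a minimum $s_x$-$t_y$ cut, $p_i$ is on the sink side exactly when $x_i=y_i=1$. Modulo $K$, the capacity of this cut counts the vectors $z$ that fail the condition. Deleting the apices leaves no arcs. Thus $a=o(\log n)$ cannot be replaced by $a=O(\log n)$ unless SETH fails.

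## 6. CLIQUE-SUMS

In a tree decomposition, the intersection of two adjacent bags is an *adhesion set*. The *torso* of a bag is the graph induced on it, with each of its adhesion sets made into a clique. An *$h$-decomposition* is a tree decomposition with $O(n)$ nodes, together with at most $h$ apices for each bag, whose deletion leaves a torso of Euler genus at most $h$.

In this section $h$ is constant. Adhesion sets then have bounded size, the bags have total size $O(n)$, and the network has $O(n)$ arcs. We first arrange that the parts attached to a bag can be replaced by gadgets without raising its genus.

**LEMMA 6.1.** *An $h$-decomposition can be refined in time $O(n^2)$ to a tree decomposition with $O(n)$ nodes and at most $4h+4$ apices per bag, with the following property. The other vertices of each bag carry an embedded graph $H$ of Euler genus at most $h$ that contains all network edges between them. Each adhesion set of the bag meets $H$ in nothing, a vertex, an edge, or a triangle that bounds a face.*

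*Proof.* Start with the torso minus its apices as $H$, taken as a simple graph and embedded by [19]. Whenever $H$ is disconnected, split the bag into one bag per component, each retaining the apices. We may thus assume that the embedding is cellular.

Suppose that a triangle of $H$ does not bound a face. If it separates the surface, there are vertices on both sides. Split the bag into two bags that share the triangle and the apices, and cap each side with a disk. If it does not separate the surface, make its three vertices apices. This lowers the Euler genus, so it happens at most $h$ times in the history of any bag.

Every clique remains within one bag after a split, so the old neighbors in the tree can be reattached. A graph of bounded genus with $m$ vertices has $O(m)$ triangles, which can be listed in linear time, and no triangle is used twice. A bag of size $m$ therefore needs $O(m)$ steps, each taking time $O(m)$.

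At the end, every triangle bounds a face. If $H$ contains $K_4$, its four triangles form the whole surface, so $H=K_4$. In that case make these four vertices apices. ∎

For a partial 0/1 assignment $\alpha$, let $\mu(\alpha)$ be the least capacity of a cut of the whole network that extends $\alpha$. Put $\mu=\infty$ for a contradictory assignment. The *sites* of a bag are its adhesion sets and its single vertices.

**LEMMA 6.2.** *For the decomposition of Lemma 6.1, we can compute in total time $n^{2+o(1)}$ all values $\mu(\alpha)$ in which $\alpha$ is an assignment to the union of two sites of one bag.*

*Proof.* Fix a bag. For each incident tree edge, consider the arcs that have an end outside the bag on that side. Compute their least contribution to a cut for each assignment to the adhesion set. Over all bags, this takes $O(n)$ max-flow computations.

Try all assignments to the apices of the bag. Each of the functions just computed becomes a submodular function $f$ on a set $K$ of at most three vertices of $H$. Add together the functions with the same $K$.

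Up to a constant, $f$ can be represented by weights and arcs on $K$ and one new vertex $v_K$ [3]. To see this, write $f$ as a multilinear polynomial. After complementing all variables if necessary, the cubic coefficient is nonpositive, and submodularity makes the quadratic coefficients nonpositive too. Now use
$$-xyz=\min_{w\in\{0,1\}}w(2-x-y-z),\qquad -xy=(1-x)y-y.$$
The term $(1-x)y$ is the cost of an arc, and complementing the variables only reverses that arc.

Introduce $v_K$, adjacent to all of $K$, for every nonempty $K$ that arises from a site. By Lemma 6.1, these vertices can be drawn inside the corresponding triangles, or beside the corresponding edges and vertices, without increasing the genus. They have degree at most three. Theorem 5.1 now gives the required values for the fixed assignment to the apices, and we minimize over those assignments that agree with $\alpha$.

The size of the instance for a bag is linear in the size of the bag plus its degree in the tree. These sizes sum to $O(n)$. ∎

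**THEOREM 6.1.** *Fix $h$. Given an $n$-vertex directed network with polynomially bounded integer capacities and an $h$-decomposition of it, the APMC problem can be solved deterministically in time $n^{2+o(1)}$.*

*Proof.* Apply Lemmas 6.1 and 6.2. Assign each vertex to a *home* node whose bag contains it, and form a centroid decomposition of the tree.

For a pair $s,t$, let $i$ be the first centroid chosen on the path between their homes, ends included. Let $S$ be the site $\{s\}$ if $i$ is the home of $s$, and otherwise the adhesion set at $i$ in the direction of that home. Define $T$ in the same way for $t$. We claim that the value of a minimum $s$-$t$ cut is
$$\min_{\alpha,\beta}\Bigl(\mu(\alpha\cup\beta)+\bigl[\mu(\alpha\cup\{s\mapsto0\})-\mu(\alpha)\bigr]+\bigl[\mu(\beta\cup\{t\mapsto1\})-\mu(\beta)\bigr]\Bigr),$$
where $\alpha$ and $\beta$ range over the assignments to $S$ and $T$.

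Once $\alpha$ and $\beta$ are fixed, the part beyond $S$, the part beyond $T$, and the rest of the network can be optimized independently. The first bracket is the extra cost, in the first part, of placing $s$ on the source side; it is $0$ or $\infty$ if $s\in S$. The second bracket is the corresponding cost for $t$. This proves the claim.

Lemma 6.2 supplies $\mu(\alpha\cup\beta)$. Each vertex has $O(\log n)$ centroids above its home, so $O(n\log n)$ max-flow computations supply all the brackets. The formula then takes time $O(\log n)$ per pair. ∎

Thilikos and Wiederrecht [20, Theorem 7] proved that the graphs excluding a fixed *shallow vortex minor* have $h$-decompositions for a constant $h$. They also showed that $K_7$ is such a minor, and that the decomposition can be found in time $O(n^3)$. It does not depend on the capacities.

**COROLLARY 6.1.** *After $O(n^3)$ preprocessing of a $K_7$-minor-free graph, the APMC problem can be solved in time $n^{2+o(1)}$ for any choice of directions and polynomially bounded integer capacities on its edges. The same holds when any fixed shallow vortex minor is excluded.*

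## 7. CLOSING REMARKS

We have shown that the exponent of the directed APMC problem, for polynomially bounded integer capacities, is two on every fixed surface. The algorithm is of theoretical interest only. Even for fixed genus, the hierarchy contributes a factor $n^{O(1/\log\log n)}$, and the linear programs are solved by the ellipsoid method.

Our results do not cover all proper minor-closed classes. The missing ingredient of the graph minor structure theorem is the vortex, along which a curve can end at arbitrarily many places, so that the count in Theorem 3.1 fails. We also leave open whether the decomposition in Corollary 6.1 can be found in almost quadratic time, and whether the min-cuts from a single source on a surface can be found in almost linear time.
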